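# An Approximation Scheme for the Probabilistic Traveling Salesman Problem on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the probabilistic traveling salesman problem an order of the customers is fixed in advance. Each customer is then present independently with a given probability, and a vehicle leaves a depot, visits the present customers in that order, and returns. We give a randomized polynomial-time approximation scheme for minimizing the expected travel distance on undirected edge-weighted planar graphs, with arbitrary probabilities. The scheme extends to every class of graphs that excludes a fixed apex graph as a minor, including graphs of bounded genus or bounded treewidth. The best published guarantee known to us for these classes is the factor 3.1 for general metrics. The main tool is a packing inequality, valid in every finite metric, whose error terms telescope over the scales.

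**Keywords:** stochastic combinatorial optimization, stochastic vehicle routing, a priori optimization, approximation schemes, planar graphs

## 1 Introduction

Uncertainty can make an optimization problem much harder than its deterministic counterpart. De Campos, Stamoulis and Weyland [10] placed the decision variants of a large class of stochastic problems in $NP^{\#P[1]}$. They showed that a routing problem with deadlines and dependent customers attains this bound, asked which features cause such hardness, and suggested the study of approximation algorithms. Without deadlines and dependencies, their problem is Jaillet's Probabilistic Traveling Salesman Problem (PTSP) [20], the basic problem of a priori optimization [5]. Constant-factor approximations for it were found in [18, 24]. The best published ratios for general metrics are 3.1 with randomization and 5.9 without [6], and we know of no better ratio for planar graphs. In contrast, the deterministic problem of visiting a given set of vertices has approximation schemes on planar graphs [21] and on minor-free graphs [13, 23].

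We show that independent uncertainty about the customers is no obstacle to arbitrarily good approximation on planar graphs. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm approximates the PTSP with a depot within a factor $1+\varepsilon$. The edge lengths and probabilities are arbitrary, and the graph may contain vertices that are not customers. The result holds for every class of undirected graphs that excludes a fixed apex graph as a minor.

The deterministic schemes work inside a subgraph that contains all customers and has length proportional to the optimum. Such a subgraph need not exist when the probabilities are small. They also rearrange the route at vertices that it passes repeatedly, whereas one a priori order must serve all realizations. We proceed differently. We cut an optimal tour into pieces that each live at one distance scale. We then prove that every metric obeys the packing bound of a line, up to an error that is summable over the scales. This lets us connect the pieces through a network of logarithmic width, on which a dynamic program counts pieces of only one scale at a time.

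Several ingredients come from earlier work. Attaching customers to a sampled set is the method of [18, 24]. Portals in random hierarchies are due to Arora [2] and Talwar [25], and shifting goes back to Baker [3]. Our hub trees are a variant of the additive embeddings of [11, 12, 17], which have been used for vehicle routing [4]. The packing inequality is close in spirit to the credit arguments for light spanners [9]. The treatment of connectivity for counted objects resembles that for the many-visits TSP [14].

Section 2 describes the model. Section 3 contains the bounds that hold in every metric. Section 4 constructs the approximation scheme, and Section 5 discusses its scope.

## 2 The Routing Model

**Problem 1 (PTSP).** The input is a connected undirected graph $G$ with positive rational edge lengths and shortest-path metric $d$, a set $V$ of $n\ge2$ vertices called customers, a depot $v_0\in V$, and rational probabilities $p_v\in(0,1]$ with $p_{v_0}=1$. Each customer $v$ is present independently with probability $p_v$. A *tour* $\tau$ is an ordering of $V$ that starts with $v_0$. Its route visits the present customers in this order and returns to $v_0$. The task is to minimize the expected length $f(\tau)$ of the route.

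Let $\tau^*$ be an optimal tour and $\mathrm{OPT}=f(\tau^*)$. We write $B(x,r)$ for the closed ball of radius $r$ around $x$. A set is *$r$-separated* if its pairwise distances are at least $r$. The *mass* of a set of customers is the sum of their probabilities.

A *leg* is a sequence $\sigma=(a,v_1,\dots,v_j,b)$ with $j\ge0$. Its *joints* $a,b$ are vertices of $G$ and are always visited. Its *interior* consists of distinct customers, which are visited when present. Its *cost* is the expected length of the resulting walk.

Two positions are visited consecutively exactly when both are visited and all positions between them are skipped. Hence costs of legs and tours can be computed in polynomial time. Reversing a leg preserves its cost, and deleting an interior customer does not increase it. Moving a joint by a distance $s$ changes it by at most $s$.

For a set $F\subseteq V$ containing $v_0$, put $r_v=d(v,F)$ and call $2p_vr_v$ the *penalty* of $v$. A *chain* is a cyclic sequence of legs, each starting where the previous one ends, such that every point of $F$ is a joint. Its *value* is the total cost of its legs plus the penalties of the customers that do not occur in it.

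**Lemma 1.** *(i) From a chain one can compute in polynomial time a tour whose cost is at most the value of the chain.*

*(ii) If a leg starts at $a$, has cost $c$, and has an interior of mass $\mu$, then $\sum_v p_v\,d(a,v)\le(1+\mu)c$, where $v$ ranges over the interior.*

*Proof.* (i) For each missing customer $v$, insert the leg $(x,v,x)$ at a point $x\in F$ nearest to $v$. Its cost is the penalty of $v$. Starting at $v_0$, order the customers by first occurrence. In every realization, the route of this tour is a subsequence of the walk along the chain.

(ii) The length of the walk is at least the average of $d(a,v)$ over the present interior customers. Let $Z_v$ count the present interior customers other than $v$. Independence and Jensen's inequality give
$$c\ \ge\ \sum_v p_v\,d(a,v)\,\mathbb E\frac1{1+Z_v}\ \ge\ \frac1{1+\mu}\sum_vp_v\,d(a,v).\qquad\square$$

We compute a tour $\tau_0$ with the deterministic 8-approximation of Shmoys and Talwar [24] and put $A=f(\tau_0)$. Thus $\mathrm{OPT}\le A\le8\,\mathrm{OPT}$. We fix a sufficiently small rational $\varepsilon>0$ and scale the lengths so that
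$$A=n/\varepsilon .$$
The goal is a tour of expected cost $\mathrm{OPT}+O(\varepsilon A)$. Constants hidden in $O(\cdot)$ do not depend on $\varepsilon$.

## 3 General Bounds for Arbitrary Metrics

We first choose $F$. We then show that some nearly optimal chain has legs that each involve a bounded range of distances. The packing inequality comes last.

For a tour $\tau$ and $v\ne v_0$, let $\delta_v(\tau)$ be the expected distance from $v$ to the last present customer before $v$. Put $\delta_{v_0}(\tau)=0$. *Cutting* $\tau$ at a set $Z\ni v_0$ means dividing it into legs whose joints are the members of $Z$.

**Lemma 2.** *We have $\sum_vp_v\delta_v(\tau)\le f(\tau)$. Cutting $\tau$ at $Z$ gives legs of total cost at most $f(\tau)+2\sum_{v\in Z}\delta_v(\tau)$.*

*Proof.* By independence, $p_v\delta_v(\tau)$ is the expected length of the step into $v$. For the second claim, add to the route a round trip to each absent member of $Z$ from its last present predecessor, and take shortcuts. □

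For $0<\alpha\le1$, an *$\alpha$-sample* of $\tau$ is obtained as follows. Represent the customers other than $v_0$, in the order $\tau$, by consecutive half-open intervals of lengths $p_v$. Take a uniformly shifted grid of spacing $1/\alpha$. Select $v_0$ and every customer whose interval contains a grid point.

Each $v\ne v_0$ is selected with probability $\alpha p_v$. Cutting $\tau$ at the sample gives interiors of mass at most $1/\alpha$. There are at most $n$ possible samples, and they are easy to list.

**Lemma 3.** *One can list in polynomial time at most $n$ sets, all 1-separated and containing $v_0$, such that one of them, $F$, satisfies*
$$2\sum_{v\in F}\delta_v(\tau^*)\le4\varepsilon A,\qquad \operatorname{mst}(F)\le2A,\qquad \sum_vp_vr_v=O(A/\varepsilon).\tag{1}$$
*Here $\operatorname{mst}(F)$ is the length of a minimum spanning tree of $(F,d)$.*

*Proof.* By Lemma 2, some $\varepsilon$-sample $Z$ of $\tau_0$ satisfies $2\sum_{v\in Z}(\delta_v(\tau^*)+\delta_v(\tau_0))\le4\varepsilon A$. Cut $\tau_0$ at $Z$ and apply Lemma 1(ii) to each leg. This gives $\sum_vp_v\,d(v,Z)\le(1+1/\varepsilon)(1+4\varepsilon)A$.

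Let $F$ be a maximal 1-separated subset of $Z$ containing $v_0$. Then $r_v\le d(v,Z)+1$, which adds at most $n=\varepsilon A$ to the sum. Finally, cutting $\tau^*$ at $F$ shows that $\operatorname{mst}(F)\le\mathrm{OPT}+4\varepsilon A$. □

The algorithm is run for every listed set with $\operatorname{mst}(F)\le2A$, and the best tour is returned. We analyze the run in which (1) holds.

**Lemma 4.** *There is a chain of value at most $\mathrm{OPT}+O(\varepsilon A)$ with at most $n$ legs and all joints in $F$. Its legs can be assigned sizes, of total $O(A)$, with the following property. If a leg from $a$ to $b$ has size $c$, then $d(a,b)\le c$, the penalties of its interior sum to at most $4c/\varepsilon^2$, and every interior customer $v$ satisfies*
$$\max\{1,\varepsilon^3c\}\le r_v\le d(a,v)\le c/\varepsilon^3.\tag{2}$$

*Proof.* By Lemma 2 and (1), some $\varepsilon^2$-sample $Z$ of $\tau^*$ satisfies $\sum_{v\in Z}(\delta_v(\tau^*)+r_v)=O(\varepsilon A)$. Cut $\tau^*$ at $F\cup Z$. Move each joint $v\notin F$ to a nearest point of $F$ and pay the penalty of $v$, at an extra cost of at most $4r_v$. The resulting chain has value at most $\mathrm{OPT}+O(\varepsilon A)$, and its interiors have mass at most $\varepsilon^{-2}$.

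Define the size $c$ of a leg to be its cost at this moment. Then $d(a,b)\le c$, and Lemma 1(ii) bounds the penalties as claimed. It remains to delete the customers that violate (2).

Call an interior customer *far* if $d(a,v)>c/\varepsilon^3$. By Lemma 1(ii), the far customers have mass $\mu\le2\varepsilon$. Let $c'$ be the cost of the leg without them. With probability at least $1-\mu$, no far customer is present. With probability at least $(1-\mu)p_v$, the far customer $v$ is the only one present, and then the walk has length at least $2d(a,v)-c>0$. Therefore
$$c\ge(1-\mu)\Bigl(c'+\sum_{v\text{ far}}p_v\,(2d(a,v)-c)\Bigr).$$
Since $r_v\le d(a,v)$, we obtain $c'+\sum_{v\text{ far}}2p_vr_v\le c/(1-\mu)+\mu c$. Deleting the far customers thus raises the value by $O(\varepsilon c)$.

Deleting those with $r_v<\varepsilon^3c$ raises it by at most $2\varepsilon c$. Deleting those with $r_v<1$ from all legs raises it by at most $2n=2\varepsilon A$. □

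For the packing inequality, embed $F$ isometrically in a normed space, for example by $x\mapsto(d(x,y))_{y\in F}$ with the maximum norm. Let $\Phi(r)$ be the infimum of the lengths of finite connected graphs, drawn with straight edges in this space, that pass within distance $r$ of every point of $F$. A single point is allowed. Trees suffice, since a cycle can be opened by duplicating a vertex. The function $\Phi$ is nonnegative and nonincreasing, and $\Phi(0)\le\operatorname{mst}(F)\le2A$.

**Lemma 5 (Packing Inequality).** *Let $0<r\le s$. If a $4r$-separated set $S\subseteq F$ is covered by $m$ balls of radius $s$, then*
$$r|S|\le6\bigl(\Phi(r)-\Phi(21s)\bigr)+24sm .$$

*Proof.* Take a tree $\mathcal T$ that passes within $r$ of all points of $F$. Root it, and regard all points of its edges as points of $\mathcal T$. For $x\in S$ choose $\bar x\in\mathcal T$ within distance $r$ of $x$. These points are at least $2r$ apart along $\mathcal T$. Put $h=10s$. We shorten $\mathcal T$ in two steps.

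*Pruning.* Let $\mathcal T'$ consist of the root and all points having a descendant at tree distance at least $h$. Let $g$ be the length removed. Below each non-root leaf of $\mathcal T'$ a path of length $h$ has been removed, so there are at most $g/h$ such leaves.

Let $x'$ be the nearest ancestor of $\bar x$ in $\mathcal T'$, possibly $\bar x$ itself. Discard $x$ if the tree distance from $\bar x$ to $x'$ exceeds $r/2$. The paths of length $r/2$ directly above the discarded points $\bar x$ are disjoint and were removed. So at most $2g/r$ points are discarded. Call the remaining points $x'$ *marks*. Marks are at least $r$ apart along the tree, and $x'$ is within $3r/2$ of $x$.

*Rewiring.* Assign each $x$ to one ball containing it. Among the marks assigned to a ball, call one of least depth its *anchor*. Cutting $\mathcal T'$ at the root, the branching points and the anchors gives at most $2g/h+m$ descending paths.

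Scan each path downwards. Select a mark if it is not an anchor and lies at least $h$ below both the top of the path and the last mark selected on the path. Let $z$ marks be selected in total. Every mark other than an anchor lies less than $h$ below the top of its path or below a selected mark of its path, possibly itself. A stretch of length $h$ contains at most $2h/r$ marks. Hence
$$|S|-2g/r-m\le(z+2g/h+m)\,2h/r.\tag{3}$$

For each selected mark, delete the open interval of length $h$ directly above it, and join the mark to the anchor of its ball. The new edge has length at most $2s+3r\le h/2$. The deleted intervals are disjoint and contain no anchor, branching point or selected mark.

The result is connected. From any remaining point, walk upwards until the root or a selected mark is reached. In the second case, move to the anchor and continue. The anchor is no deeper than the mark and is not selected, so the selected marks encountered have strictly decreasing depths.

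The new graph passes within $r+2h\le21s$ of all points of $F$. It is shorter than $\mathcal T$ by at least $g+zh/2$. Rearranging (3) gives
$$r|S|\le6g+2zh+(2h+r)m\le6(g+zh/2)+24sm .$$
Letting the length of $\mathcal T$ tend to $\Phi(r)$ finishes the proof. □

## 4 An Approximation Scheme for the PTSP

An *apex graph* is a graph that becomes planar when some vertex is deleted. From now on $G$ excludes a fixed apex graph $K$ as a minor. For planar graphs we may take $K=K_5$. Graphs of bounded genus exclude some $K_{3,t}$, and graphs of bounded treewidth exclude a grid.

Constants in $O(\cdot)$, and the required smallness of $\varepsilon$, may depend on $K$. We call a quantity *bounded* if it is at most a function of $K$ and $\varepsilon$.

We first collect the known results that we use. Then we build a network for moving between points of $F$, discretize the legs, and combine the two by dynamic programming.

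### 4.1 Known Results and Hub Trees

**Theorem 1 ([1, 22]).** *There is $\beta=\beta(K)$ such that, for every $R>0$, one can sample in polynomial time a partition of the vertices of $G$ into sets of $d$-diameter at most $R$ that splits each ball $B(x,t)$ with probability at most $\beta t/R$.*

**Theorem 2 (shortcut partitions, [11, 12]).** *Let $G'$ be a connected edge-weighted graph that excludes $K$ as a minor and has diameter at most $\Delta$, and let $0<\gamma<1$. One can compute in polynomial time a partition of $G'$ into connected parts of diameter at most $\gamma\Delta$ with the following property. In the graph obtained by contracting the parts, the parts of any two vertices $u,v$ are joined by a path with at most $h(K,\gamma)$ edges. All parts on this path meet a $u$–$v$ path of $G'$ of length at most $d_{G'}(u,v)+\gamma\Delta$.*

**Theorem 3 ([7, 16]).** *An unweighted graph of diameter $h$ that excludes the apex graph $K$ as a minor has treewidth at most a function of $K$ and $h$. For fixed $K$ and $h$, an optimal tree decomposition can be computed in polynomial time.*

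**Theorem 4 ([8]).** *From a family of weighted partitions of a $b$-element set one can extract at most $2^b$ members, in time polynomial in $2^b$ and the size of the family, with the following property. For every partition $\Pi$, the least weight of a member whose join with $\Pi$ has a single block is the same in both families.*

**Definition 1 (Hub Tree).** Let $C$ be a set of vertices of diameter at most $D$. A *hub tree* for $C$ of accuracy $\rho$ and width $w$ is a rooted tree with a set $H(t)$ of at most $w$ vertices of $G$ at each node $t$, and a *home* node for each $v\in C$. The members of these sets are *hubs*, and the hubs of $v$ are those at its home. We require the following.

- The nodes containing a given hub form a subtree.
- Every hub is within $3D$ of every point of $C$.
- Any $u,v\in C$ have a common hub $x$ with $d(u,x)+d(x,v)\le d(u,v)+\rho$.

**Lemma 6.** *For a fixed ratio $D/\rho\ge1$, a hub tree whose width is at most a function of $K$ and $D/\rho$ can be computed in polynomial time.*

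*Proof.* Let $G'$ be induced by the ball of radius $2D$ around a point of $C$. It has diameter at most $4D$ and preserves the distances within $C$. Apply Theorem 2 with $\Delta=4D$ and $\gamma=\rho/(12D)$. The contracted graph excludes $K$ and has diameter at most $h=h(K,\gamma)$.

By Theorem 3, it has a chordal supergraph with an ordering in which the later neighbors of each part form a clique of size at most some $\omega(K,h)$. Make the earliest later neighbor of a part its parent. This defines a rooted tree. Let $H(t)$ consist of the parts reachable from $t$ in at most $h$ steps to later neighbors, so that $|H(t)|\le(\omega+1)^h$. The home of a vertex is its part.

If $t$ reaches $x\ne t$ in at most $h$ steps, then so does its parent, because every other later neighbor of $t$ is a later neighbor of the parent. This proves the subtree property.

For $u,v\in C$, consider the parts on the path from Theorem 2. Among them take a shortest path of the chordal graph between the two homes. No inner vertex of this path precedes both its neighbors, since they would then be adjacent. So the path ascends and then descends, and its top part belongs to the sets at both homes.

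Finally, represent each part by one of its vertices. The detour through this vertex is at most $3\gamma\Delta=\rho$. □

### 4.2 A Network of Logarithmic Width

**Levels and clusters:** Put $T=\lceil\varepsilon^{-4}\rceil$ and $\Lambda=2^T$. Choose $\ell_0$ uniformly from $\{-2T,\dots,-T-1\}$, and put
$$\ell_i=\ell_0+iT,\qquad R_i=2^{\ell_i}.$$
Let $V_0$ be the set of customers within $A/\varepsilon^4$ of the depot. It contains $F$ and, by (2), all interior customers in Lemma 4. Let $I$ be the least index with $R_I\ge2A/\varepsilon^4$. Then $I=O(\log(n/\varepsilon))$.

For $0\le i<I$, sample independent partitions from Theorem 1 with $R=R_i$. The only *cluster* of level $I$ is $V_0$. The clusters of level $i<I$ are obtained by intersecting those of level $i+1$ with the $i$th partition. Clusters of level $i$ have diameter at most $R_i$. For each value of $\ell_0$, a union bound gives
$$\Pr[\,V_0\cap B(x,t)\text{ is split at level }i\,]\le2\beta t/R_i.\tag{4}$$
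We keep only the clusters that meet $F$, and choose in each a *center* belonging to $F$. Since $R_0<1$, a cluster of level 0 contains exactly one point of $F$.

We also need nets of $F$. Put $N_j=F$ for $j\le0$. For $j\ge1$, let $N_j$ be a maximal $2^j$-separated subset of $N_{j-1}$. The *parent* of $x\in N_j$ is a fixed nearest point of $N_{j+1}$, which is at distance less than $2^{j+1}$. Following parents from $u\in F$ gives points $u_j\in N_j$ with $d(u,u_j)<2^{j+1}$.

**Portals and free pairs:** Let $L=2^\lambda$ be a power of two in $[I/\varepsilon,2I/\varepsilon)$, and put $Q=8000L/\varepsilon$. Fix a level $i$, and write $R=R_i$, $\ell=\ell_i$ and $\kappa=20R/\varepsilon$. For $\ell-\lambda\le j\le\ell$, call $x\in N_j$ *$j$-full* if
$$|N_j\cap B(x,\kappa)|>Q .$$
Join two $\ell$-full points when their distance is at most $\kappa$. Choose a spanning forest of this graph and a representative of each component.

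The *portal* $\pi_i(u)$ of $u\in F$ is $u_j$, where $j$ is the least index in $[\ell-\lambda,\ell]$ for which $u_j$ is not $j$-full. If there is no such index, the portal is the representative of the component of $u_\ell$.

We build a set $X$ of *free pairs* of points of $F$. Level $i$ contributes the edges of the spanning forest. It also contributes the pair formed by $x$ and its parent whenever $\ell-\lambda\le j<\ell$, the point $x$ is $j$-full, and $V_0\cap B(x,3\cdot2^j/\varepsilon)$ is split at level $i$.

Let $d(X)$ be the total length of the free pairs of all levels. Let $d_X$ be the shortest-path distance in $G$ after these pairs have been added as edges of length zero.

**Lemma 7.** *(i) A subset of $F$ of diameter at most $10R_i/\varepsilon$ has at most $Q+1$ distinct portals at level $i$.*

*(ii) If $u,v\in F$ lie in different clusters of level $i$, then $d_X(u,\pi_i(u))\le2R_i/L+4\varepsilon\,d(u,v)$.*

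*(iii) $\mathbb E\,d(X)=O(\varepsilon A)$.*

*Proof.* (i) All points $u_j$ with $u$ in the subset and $j\le\ell$ are within $10R/\varepsilon+4R\le\kappa$ of each other. So at most one component supplies a representative. Among the other portals, take one, $x$, with least index $j$. All of them lie in $N_j\cap B(x,\kappa)$, and $x$ is not $j$-full.

(ii) Move from $u$ to $u_{\ell-\lambda}$, at cost at most $2R/L$. Then follow parents and, if necessary, forest edges to the portal. Each parent step starts at a $j$-full point $u_j$. If $2^j\ge\varepsilon d(u,v)$, then $B(u_j,3\cdot2^j/\varepsilon)$ contains both $u$ and $v$, so the step is free. The other parent steps have total length at most $4\varepsilon d(u,v)$.

(iii) Fix $\ell_0$ and a level. Let $S_j$ be the set of $j$-full points, and let $M$ be a maximal subset of $S_j$ with pairwise distances greater than $2\kappa$. Let $S$ consist of the points of $N_j$ within $2\kappa$ of $M$. Then $S\supseteq S_j$ and $|S|\ge Q|M|$.

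Apply Lemma 5 with $r=2^{j-2}\ge R/(4L)$ and $s=2\kappa$. Its last term is $48\kappa|M|\le48\kappa|S|/Q\le r|S|/2$. Consequently
$$2^j|S_j|\le48\bigl(\Phi(2^{j-2})-\Phi(42\kappa)\bigr).$$

The forest has length at most $\kappa|S_\ell|$. By (4), a point of $S_j$ contributes its parent pair with probability $O(2^{j-\ell}/\varepsilon)$. Writing $j=\ell-z$, the expected contribution of the level is at most
$$O(1/\varepsilon)\sum_{z\ge0}2^{-z}\bigl(\Phi(2^{\ell-z-2})-\Phi(840\cdot2^\ell/\varepsilon)\bigr).$$

Each integer $\ell$ occurs among the $\ell_i$ with probability at most $1/T$. For fixed $z$, the sum of the differences over all integers $\ell$ telescopes to at most $(z+O(\log(1/\varepsilon)))\,\Phi(0)$. Hence
$$\mathbb E\,d(X)=O\Bigl(\frac{\log(1/\varepsilon)}{\varepsilon T}\Bigr)A=O(\varepsilon A).\qquad\square$$

**Building the network:** We construct one rooted tree with a *bag* of vertices of $G$ at each node. A cluster of level 0 gets a single node, whose bag consists of its point of $F$.

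A cluster $C$ of level $i\ge1$ gets a hub tree with $D=R_i$ and $\rho=\varepsilon^2R_{i-1}$. We add the center of $C$ to all its hub sets. By Lemma 6, the width is at most a bounded number $w$. The bag of a node $t$ of this tree consists of

- the hubs in $H(t)$;
- the portals $\pi_i(u)$ for $u\in C\cap F$;
- the portals $\pi_{i-1}(u)$ for all $u\in F$ within $5R_{i-1}/\varepsilon$ of a hub in $H(t)$.

For each child cluster of $C$, attach the root of its tree below the home of its center. Call $P_C=C\cap N_{\ell_{i-1}}$ the set of *ports* of $C$. For each port $x$, attach a leaf with bag $\{x\}$ below the home of $x$. By Lemma 7(i), all bags have size $O(wQ)$, which is a bounded multiple of $\log n$.

The *network* has a vertex $(t,x)$ for each node $t$ and each $x$ in its bag. For adjacent nodes $t,t'$, it has all edges $(t,x)(t',y)$, with length $d_X(x,y)$. Thus a point can be *carried* at no cost through adjacent bags that contain it. We call the vertices of level 0 *terminals* and identify them with the points of $F$. The vertices at the port leaves are *port vertices*.

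**Lemma 8.** *(i) For fixed $u,v\in F$, the network distance between the terminals $u$ and $v$ is at most $d(u,v)+Z$, where $Z\ge0$ and $\mathbb EZ=O(\varepsilon)\,d(u,v)$.*

*(ii) Let $C$ have level $i\ge1$, and let $u\in C\cap F$ and $x\in P_C$ satisfy $d(u,x)\le2R_{i-1}$. Then the network distance from $u$ to the port vertex of $x$ in $C$ is $O(R_{i-1})$.*

*Proof.* (i) Put $s=d(u,v)>0$, and let the smallest cluster containing both points have level $i$. For $k<i$, let $y_k(u)$ be the center of the level-$k$ cluster of $u$ if $R_k\le\varepsilon s$, and $\pi_k(u)$ otherwise. By Lemma 7(ii), $d_X(u,y_k(u))\le e_k$, where
$$e_k=\begin{cases}R_k&\text{if }R_k\le\varepsilon s,\\ 2R_k/L+4\varepsilon s&\text{otherwise.}\end{cases}$$
The point $y_k(u)$ belongs to every bag of the hub tree of that cluster. So we can climb from the terminal $u$ to the root of its level-$(i-1)$ cluster, switching from $y_k(u)$ to $y_{k+1}(u)$ on entering each new tree. This costs at most $2\sum_{k<i}e_k$. The same holds for $v$.

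Let $R=R_{i-1}$, and let $o,o'$ be the centers of the two clusters of level $i-1$. They have a common hub $x$ with $d(o,x)+d(x,o')\le s+3R$. This hub occurs at all nodes between their homes.

If $R\le\varepsilon s$, we switch from $o$ to $x$, carry $x$, and switch to $o'$. Otherwise $d(u,x)\le s+4R\le5R/\varepsilon$, so all these bags contain $\pi_{i-1}(u)$. We carry this portal and then switch to $\pi_{i-1}(v)$. In both cases the crossing costs at most $s+3e_{i-1}$.

We may therefore take $Z=7\sum_{k<i}e_k$. The terms with $R_k\le\varepsilon s$ sum to $O(\varepsilon s)$. By (4), the expected sum of the others is at most
$$\sum_{k<I:\ R_k>\varepsilon s}\min\{1,2\beta s/R_k\}\,(2R_k/L+4\varepsilon s).$$
The first summands contribute $O(Is/L)=O(\varepsilon s)$. The minima sum to $O(1)$ because $\Lambda\ge1/\varepsilon$, so the second summands also contribute $O(\varepsilon s)$.

(ii) Climb through centers to the child of $C$ that contains $u$. Then use a common hub of its center and $x$. □

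### 4.3 Discretization of the Legs

Fix a cluster $C$ of level $i\ge1$ that has at least one port. As before, $D=R_i$ and $\rho=\varepsilon^2R_{i-1}$. The cluster is responsible for the customers
$$U_C=\{v\in C:\ R_{i-1}<r_v\le R_i\}.$$
These sets are disjoint for different clusters. Let $m_C$ be the mass of $U_C$. A leg may contain very many customers of small probability, so we combine customers that are nearly interchangeable.

**Labels:** Put $\zeta=\varepsilon^2/\Lambda^2$ and $\eta=\zeta/w$. A hub is *heavy* if it is a hub of a port, or if the customers of $U_C$ that have it as a hub have mass at least $\eta$. There are at most $w(|P_C|+m_C/\eta)$ heavy hubs, and the center of $C$ is one of them.

The *label* of $y\in U_C\cup P_C$ lists its heavy hubs with their distances from $y$, together with $r_y$. All these numbers are rounded up to multiples of $\rho$.

The heavy hubs of $y$ lie in a single set $H(t)$. Choose among them the hub whose subtree has the lowest top node. Then all of them occur at that top node. Hence there are at most $2^w$ possible sets for each heavy hub, and at most
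$$w'(|P_C|+m_C/\eta)$$
labels, for a bounded number $w'\ge1$.

Let $\hat d(y,z)$ be the least sum of the two rounded distances to a common heavy hub. It depends only on the labels, and $d\le\hat d\le3D$. Moreover, $\hat d(y,z)\le d(y,z)+3\rho$ unless $y$ and $z$ are customers of $U_C$ sharing a hub that is not heavy. Summing over such hubs shows that these exceptional pairs satisfy
$$\sum p_yp_z\le\eta wm_C=\zeta m_C.\tag{5}$$
We do not need the triangle inequality for $\hat d$. We use only that inserting or deleting one stop changes the $\hat d$-length of a walk by at most $6D$.

**Packets:** Put $\theta=1/\lceil w'/(\zeta\eta)\rceil$ and $k=\lceil1/(\theta\zeta)\rceil$. Each customer of $U_C$ with $p_v\ge\theta$ forms a *packet* by itself. Group the other customers of each label greedily into packets of mass in $[\theta,2\theta)$. This leaves out a mass of less than $\theta$ per label.

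A packet has the label of its members and the home of one of them. Its probability is its mass rounded up to a multiple of $\theta^2$.

A *packet leg* has two ports of $C$ as joints and at most $k$ distinct packets as its interior. Its cost is its expected $\hat d$-length when the packets are present independently. The *value* of a family of legs or packet legs in $C$ is its total cost plus the penalties of the customers of $U_C$ that it does not contain.

**Lemma 9.** *(i) Suppose that $\nu$ legs have joints in $P_C$ and disjoint interiors in $U_C$. Each can be replaced by a sequence of packet legs between the same joints, with at most $\nu+n$ packet legs overall and no packet used twice, so that the value increases by*
$$O\bigl(\rho(\nu+m_C)+\zeta D(m_C+|P_C|)\bigr).$$

*(ii) Given packet legs in which no packet is used twice, replace every packet by its members in any order. This increases the value by $O(\zeta Dm_C)$.*

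*Proof.* (i) First delete the customers that belong to no packet. Their penalties sum to at most $2D\theta w'(|P_C|+m_C/\eta)\le2\zeta D(|P_C|+m_C)$.

Next measure lengths by $\hat d$. The expected number of steps is at most $\nu+m_C$, and two customers $y,z$ are consecutive with probability at most $p_yp_z$. By (5), the increase is at most $3\rho(\nu+m_C)+3\zeta Dm_C$.

Now, independently for each packet of mass $\mu$, choose a member $v$ with probability $p_v/\mu$. Put the packet in the place of $v$, with presence probability $\mu$, and delete the other members. If $v$ is in no leg, leave the packet unused. Nothing changes for a packet with one member.

For any other packet, the choice and the presence together activate the position of $v$ alone with probability $p_v$, and no position with probability $1-\mu$. In the original experiment, $v$ alone is present with probability between $p_v(1-\mu)$ and $p_v$. The outcomes with two or more present members contribute at most $\mu^2$ to the expected number of present members. So the two experiments can be coupled to differ in $O(\mu^2)=O(\theta\mu)$ positions in expectation.

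Rounding a probability changes it by at most $\theta^2\le\theta\mu$. Altogether the expected cost grows by $O(\theta Dm_C)$. The expected penalties grow by at most $2\rho m_C$, because the values $r_v$ within a packet differ by at most $\rho$. Fix choices that are no worse than the expectation.

Finally, split every leg with more than $k$ packets by inserting an arbitrary port as a joint after each $k$ packets. There are at most $m_C/\theta$ packets, so this costs at most $6Dm_C/(\theta k)\le6\zeta Dm_C$.

(ii) In a realization, keep only the first present member of each packet. A packet of mass $\mu$ loses $O(\theta\mu)$ members in expectation, and each accounts for a length of at most $2D$. The remaining walk is no longer than the $\hat d$-length of the corresponding walk through packets. The probability that a packet has a present member differs from its assigned probability by $O(\theta\mu)$. The total error is $O(\theta Dm_C)$, and $\theta\le\zeta$. □

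### 4.4 Computing the Tour

Attach a leaf with an empty bag for each packet below its home. Packet leaves and port leaves inherit the hub set of their parent. Then replace each node with more than two children by a binary tree of identical copies. The walks of Lemma 8 keep their lengths, since points can be carried through copies.

**Problem 2 (Network Problem).** Choose a multiset of network edges and packet legs in which no packet is used twice. Regard each packet leg as an edge between its port vertices. The resulting multigraph must be connected, contain all terminals, and have even degrees. Minimize the total cost plus the penalties of all customers outside the used packets.

**Lemma 10.** *For fixed $K$ and $\varepsilon$, one can compute in polynomial time a solution of Problem 2 that is at least as good as every solution with at most $2n$ packet legs per cluster.*

*Proof.* We describe the packet legs by counts, express connectivity in terms of these counts, and then give the dynamic program.

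*Counting legs.* The *shape* of a packet leg consists of its number of positions, their probabilities, and the matrix of their $\hat d$-distances. The shape determines the cost.

The *trace* of the leg at a node $t$ of its cluster consists of its shape, the set of positions whose leaves lie in the subtree of $t$, and the labels of these positions restricted to $H(t)$. We consider only traces with a nonempty set of positions. The number of possible traces at a node is bounded.

Traces are generated by local rules.

- A packet leaf either pays the penalties of its members or starts one trace, occupying one interior position of the right probability.
- A port leaf starts any number of traces, each occupying one or both joints. In the latter case the distance between the joints is checked at once.
- An inner node either passes on a trace of a child, or merges a trace from each child. Merged traces must have equal shapes and disjoint sets of positions, and the distances between the two sets must agree with the shape.

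This last check is possible because a common hub of two leaves occurs at every node between them. When all positions are occupied, the leg is finished and its cost is charged. No unfinished trace may leave the tree of its cluster.

We record only how often each rule is used, a number between $0$ and $2n$. The counts are *consistent* if every unfinished trace is consumed by the parent as often as it is produced. Any matching of produced and consumed copies turns consistent counts into valid packet legs. The cost and the degrees of the port vertices do not depend on the matching.

*Connectivity.* Introduce an auxiliary vertex for each node and each trace there that contains exactly one joint. Each rule that is used creates auxiliary edges as follows.

- Starting such a trace joins the port vertex to that trace.
- Passing on such a trace, or merging it with a trace without joints, joins it to the resulting trace.
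- Merging two such traces joins them to each other.

A leg between different ports thus becomes a path between its port vertices. We require that the chosen network edges and the auxiliary edges form a connected graph containing all terminals and all used port vertices. We also require even degrees at network vertices, counting the joints of legs. Every solution of Problem 2 meets these conditions.

Conversely, suppose that consistent counts meet them. Choose the matchings so that the multigraph of Problem 2 has as few components as possible. Suppose that two legs from different components share an auxiliary vertex at a node $t$. Exchange their parts below $t$. The traces are equal, so this yields valid legs with the same counts.

The exchange replaces edges $ab$ and $a'b'$ by $a'b$ and $ab'$. A multigraph with even degrees has no bridge, so the two components merge, which is a contradiction. Thus no auxiliary vertex is shared by two components, and the multigraph is connected.

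*Dynamic programming.* A network edge is needed at most twice. Process the tree from the leaves upwards, introducing network edges one at a time. The boundary at a node consists of its network vertices, its auxiliary vertices, and the terminal $v_0$. While a node is processed, we also keep the boundaries of its children.

A state specifies the counts of unfinished traces, the boundary vertices that belong to the solution, and the degree parities of the network vertices among them. For each state we store the attainable connectivity partitions of these boundary vertices, with their costs. When a vertex leaves the boundary, we check that its parity and membership requirements hold. If it belongs to the solution, its component must still meet the boundary.

Only a bounded number of counts is stored at a node, and the boundary size is a bounded multiple of $\log n$. So there are polynomially many states. Whether a completion is connected depends only on the join of its partition with the stored one. We may therefore apply Theorem 4 after each step, which leaves polynomially many partitions per state. Backtracking and the exchanges above produce the solution. □

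**A cheap solution of the network problem:** Fix the chain of Lemma 4, which does not depend on the random choices. Consider a leg from $a$ to $b$ with size $c$ and nonempty interior. Let $i$ satisfy
$$R_{i-1}<\varepsilon^3c\le R_i .$$
By (2) we have $c\ge\varepsilon^3$, and also $c=O(A)$. Hence $1\le i\le I$. Call the leg *good* if $V_0\cap B(a,c/\varepsilon^3)$ lies in one cluster $C$ of level $i$, and *bad* otherwise.

The integer $z=\lfloor\log_2(R_i/(\varepsilon^3c))\rfloor$ is uniform on $\{0,\dots,T-1\}$. By (4), the leg is bad with probability at most
$$\frac1T\sum_{z=0}^{T-1}\min\{1,2\beta\varepsilon^{-6}2^{-z}\}=O\Bigl(\frac{\log(1/\varepsilon)}T\Bigr)=O(\varepsilon^3).$$

Replace each bad leg, and each leg with empty interior, by a shortest network path between its joints. By Lemma 4, the new penalties are $O(\varepsilon c)$ per leg in expectation. By Lemma 8(i), the same holds for the additional length. The total is $O(\varepsilon A)$.

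For a good leg, (2) shows that its interior lies in $U_C$. The net points $a_{\ell_{i-1}}$ and $b_{\ell_{i-1}}$ lie within $c+2R_{i-1}\le c/\varepsilon^3$ of $a$, so they are ports of $C$. Move the joints to these ports, and connect them to the terminals $a$ and $b$ by Lemma 8(ii). This costs $O(R_{i-1})=O(\varepsilon^3c)$.

Call a cluster *used* if it receives a good leg, and apply Lemma 9(i) to each used cluster. To sum the errors, write $R_C=R_{i-1}$ for a cluster of level $i$, and let $\nu_C$ be its number of good legs. The choice of $i$, the definition of $U_C$ and (1) give
$$\sum_C R_C\,\nu_C=O(A),\qquad\sum_C R_C\,m_C=O(A/\varepsilon).\tag{6}$$

Suppose that level $i$ has $n_i$ used clusters. Their port sets are disjoint. The union of these sets is $R_{i-1}$-separated and is covered by $n_i$ balls of radius $R_i$. Lemma 5 yields
$$\frac{R_{i-1}}4\sum_{C\text{ used, level }i}|P_C|\le6\bigl(\Phi(R_{i-1}/4)-\Phi(21R_i)\bigr)+24\Lambda R_{i-1}n_i .$$
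Each positive number lies in at most three of the intervals $[R_{i-1}/4,21R_i]$. Summing over $i$ and using (6), we obtain
$$\sum_{C\text{ used}}R_C|P_C|=O(\Lambda A).\tag{7}$$

In Lemma 9 we have $\rho=\varepsilon^2R_C$ and $\zeta D=\varepsilon^2R_C/\Lambda$. By (6) and (7), its errors sum to $O(\varepsilon A)$. The result is a closed walk through all terminals, with at most $2n$ packet legs per cluster. Hence Lemma 10 returns a solution of expected value at most $\mathrm{OPT}+O(\varepsilon A)$.

**Recovering a tour:** Take the computed solution and replace packets by their members. By Lemma 9(ii) and (6), this costs $O(\varepsilon A)$.

Map each network vertex $(t,x)$ to $x$, and replace each network edge by a path that attains its $d_X$-length. We obtain a connected multigraph with even degrees that contains $F$. Its edges are legs, edges of $G$, and free pairs. While a free pair occurs more than twice, delete two copies. Then charge the free pairs their true lengths. This adds at most $2d(X)$, which is $O(\varepsilon A)$ in expectation by Lemma 7(iii).

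An Euler tour of this multigraph is a chain. Lemma 1(i) turns it into a tour $\tau$ with
$$\mathbb E f(\tau)\le\mathrm{OPT}+O(\varepsilon A)=(1+O(\varepsilon))\,\mathrm{OPT}.$$
All steps take polynomial time for fixed $K$ and $\varepsilon$. After rescaling $\varepsilon$, we have proved the following.

**Theorem 5.** *For every fixed apex graph $K$ and every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for the PTSP with a depot and independent customers, on undirected edge-weighted graphs excluding $K$ as a minor, that returns a tour $\tau$ with $\mathbb Ef(\tau)\le(1+\varepsilon)\,\mathrm{OPT}$. In particular, this holds for planar graphs, for graphs of fixed genus, and for graphs of fixed treewidth.*

Since $f(\tau)\ge\mathrm{OPT}$ always holds, Markov's inequality gives $f(\tau)\le(1+2\varepsilon)\,\mathrm{OPT}$ with probability at least $1/2$. As $f$ is computable in polynomial time, repetition makes the failure probability exponentially small.

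## 5 Discussion and Conclusions

On planar graphs, the PTSP with independent customers can be approximated within any fixed factor greater than one, just like the deterministic problem. A fully polynomial scheme is not to be expected, because the case $p\equiv1$ contains the Hamiltonian cycle problem on planar graphs. The exponent of our running time grows very quickly with $1/\varepsilon$, and the algorithm is not meant for practical use.

The result also bears on the question in [10] about the role of dependence. For an explicit list of scenarios the problem is APX-hard [15], and the Max-Cut argument works on a planar graph of treewidth two. Given a graph with $N$ vertices, take $K_{2,N}$ with unit lengths. Let its small side consist of the depot $s$ and a customer $t$. For each edge $xy$ of the given graph, create an equally likely scenario $\{s,t,x,y\}$. Its route has length 4 if $t$ lies between $x$ and $y$ in the tour, and length 6 otherwise. An approximation scheme would therefore give one for Max-Cut. So independence cannot simply be dropped from Theorem 5.

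The structure of the graph enters the proof only through Theorem 1 and Lemma 6. Both have counterparts in metrics of fixed doubling dimension. The partitions are given in [19], and a single node containing a net is a hub tree. The scheme therefore applies there as well.

We have not treated deadlines, the bonds between customers introduced in [10], or graphs excluding an arbitrary minor. We also leave open whether the planar scheme can be made deterministic, and whether its exponent can be made independent of $\varepsilon$.

## References

1. I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. In *Proceedings of STOC*, 2014.
2. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.
3. B.S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.
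4. A. Becker, P.N. Klein, and A. Schild. A PTAS for bounded-capacity vehicle routing in planar graphs. In *Proceedings of WADS*, 2019.
5.D.J. Bertsimas, P. Jaillet, and A.R. Odoni. A priori optimization. *Operations Research*, 38(6):1019–1033, 1990.
6. J. Blauth, M. Neuwohner, L. Puhlmann, and J. Vygen. Improved guarantees for the a priori TSP. In *Proceedings of ISAAC*, 2023.
7. H.L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.
8. H.L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243:86–111, 2015.
9. G. Borradaile, H. Le, and C. Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. In *Proceedings of SODA*, 2019.
10. C.P. de Campos, G. Stamoulis, and D. Weyland. The computational complexity of stochastic optimization. In *Proceedings of ISCO*, 2014.
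11. H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than. Covering planar metrics (and beyond): O(1) trees suffice. In *Proceedings of FOCS*, 2023.
12. H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. In *Proceedings of SODA*, 2024.
13. V. Cohen-Addad, A. Filtser, P.N. Klein, and H. Le. On light spanners, low-treewidth embeddings and efficient traversing in minor-free graphs. In *Proceedings of FOCS*, 2020.
14. S.S. Cosmadakis and C.H. Papadimitriou. The traveling salesman problem with many visits to few cities. *SIAM Journal on Computing*, 13(1):99–108, 1984.
15. M. van Ee, L. van Iersel, T. Janssen, and R. Sitters. A priori TSP in the scenario model. *Discrete Applied Mathematics*, 250:331–341, 2018.
16. D. Eppstein. Diameter and treewidth in minor-closed graph families. *Algorithmica*, 27:275–291, 2000.
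17. E. Fox-Epstein, P.N. Klein, and A. Schild. Embedding planar graphs into low-treewidth graphs with applications to efficient approximation schemes for metric problems. In *Proceedings of SODA*, 2019.
18. N. Garg, A. Gupta, S. Leonardi, and P. Sankowski. Stochastic analyses for online combinatorial optimization problems. In *Proceedings of SODA*, 2008.
19. A. Gupta, R. Krauthgamer, and J.R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *Proceedings of FOCS*, 2003.
20. P. Jaillet. A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Research*, 36(6):929–936, 1988.
21. P.N. Klein. A subset spanner for planar graphs, with application to subset TSP. In *Proceedings of STOC*, 2006.
22. P.N. Klein, S.A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proceedings of STOC*, 1993.
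23. H. Le. A PTAS for subset TSP in minor-free graphs. In *Proceedings of SODA*, 2020.
24. D.B. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. In *Proceedings of IPCO*, 2008.
25. K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. In *Proceedings of STOC*, 2004.
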